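# Guess and Check: A Short Proof of Optimal Exploration for Bandits under Unknown Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the fixed-confidence identification of an $r$-optimal feasible policy in a bandit whose linear constraints are observed with noise. The main theorem of Das and Basu (2024) asserts that this can be done with asymptotically optimal sample complexity, at the rate that applies to *known* constraints. First, we show that this rate is unattainable in general: the theorem as printed fails on a two-armed Gaussian instance. Second, we prove asymptotic optimality with the correct constant, using a new algorithm, GAC (Guess And Check). The proof uses one likelihood-ratio identity, Chebyshev's inequality and geometric series. It covers exponential-family feedback and an arbitrary model class. Finally, a matching lower bound shows that GAC satisfies the originally claimed inequality on every instance where any correct algorithm does.

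## 1 Introduction

In a Multi-Armed Bandit, a learner repeatedly selects one of $K$ unknown distributions and draws a sample from it. In *pure exploration* with fixed confidence, the learner must answer a question about these distributions with error probability at most $\delta$, using few samples. As $\delta\to0$, the least expected number of samples grows like a constant times $\log(1/\delta)$. The constant is called the characteristic time (Chernoff, 1959; Garivier and Kaufmann, 2016).

**Pure Exploration under Constraints.** Carlsson et al. (2024) determine the characteristic time of finding the best mixture of arms under known linear constraints. Das and Basu (2024), hereafter [DB], let the constraints be unknown and allow a reward tolerance $r>0$. They state that their algorithm LAGEX is correct [DB, Theorem 5] and asymptotically optimal [DB, Theorem 7], in the form

$$\lim_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}\le T_{\mathcal F,r}(\mu). \tag{1}$$

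Here $T_{\mathcal F,r}(\mu)$ is the characteristic time under known constraints.

Recently, Das, Azize and Basu (2027) derived a lower bound $T^\star$ that accounts for learning the constraints, and observed that it can exceed the known-constraint time. Their algorithm PRUNE matches it for Gaussian feedback, up to a discretisation of the policies. Appendix A discusses further related work.

*Example.* Take two arms with mean rewards $100$ and $-100$, mean costs $-1/\sqrt2$ and $1/\sqrt2$, and unit Gaussian noise. The rewards reveal the better arm almost immediately. However, the learner must also exclude the possibility that the two costs are exchanged, and the rewards say nothing about this.

This raises two questions.

> 1. *What is the correct form of (1)?*
> 2. *How little machinery suffices to prove it?*

**Our Contributions.**

1. *The printed theorem is false.* On an explicit instance, (1) fails for every correct algorithm. It also fails for the stopping rule of LAGEX under any sampling rule (Proposition 1). We therefore prove a corrected theorem, for a different algorithm.

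2. *A short proof of exact asymptotic optimality.* GAC is correct and attains $T^\star$, with no discretisation loss (Theorem 2). The whole upper-bound proof is Appendix B. It needs no Lagrangian duality, tracking, regret bound, time-uniform concentration, or continuity of optimal allocations.

3. *Nothing attainable is lost.* GAC satisfies (1) wherever some correct algorithm does (Corollary 1). We also drop the assumptions of bounded means, sub-Gaussian tails and a unique optimal policy.

## 2 Exploration under Unknown Constraints

**Problem Formulation.** An instance is $\theta=(\mu,A)$, with mean rewards $\mu\in\mathbb R^K$ and mean costs $A\in\mathbb R^{d\times K}$. Pulling arm $a$ returns a fresh reward-cost vector with mean $\theta_a=(\mu_a,A_a)\in\mathbb R^{1+d}$, where $A_a$ is the $a$-th column of $A$. We write $\Delta_K$ for the simplex and $\|\cdot\|$ for the Euclidean norm. The feasible policies and the correct policies are

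$$\mathcal F=\{\pi\in\Delta_K:A\pi\le0\},\qquad \Pi(\theta)=\Big\{\pi\in\mathcal F:\mu^\top\pi+r\ge\max_{\pi'\in\mathcal F}\mu^\top\pi'\Big\}.$$

**Assumption 1 (Feedback).** Arm $a$ has law $P_{\theta_a}$, where $\{P_x:x\in\Theta\}$ is a known exponential family indexed by its mean. Its densities are $w\mapsto\exp(\eta^\top w-b(\eta))$, with $\eta$ ranging over an open convex set, and its covariances are nonsingular.

This includes independent rewards and costs from one-parameter exponential families, which is how we read [DB, Assumption 2]. It also includes correlated Gaussian feedback. The proofs are unchanged if the family depends on the arm.

We use the textbook facts that $b$ is smooth and convex, $\Theta$ is open, second moments are finite, and the map $x\mapsto\eta(x)$ from means to natural parameters is a homeomorphism. Write $\mathrm{KL}(x,y)=\mathrm{KL}(P_x\|P_y)$. The log-likelihood ratio is affine in the observation and has $P_x$-mean $\mathrm{KL}(x,y)$. Hence

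$$\log\frac{dP_x}{dP_y}(w)=\mathrm{KL}(x,y)+(\eta(x)-\eta(y))^\top(w-x). \tag{2}$$

The learner knows a class $\mathcal M\subseteq\Theta^K$ that contains $\theta$ and whose members have nonempty feasible sets. The class is otherwise arbitrary.

**Definition 1 (Correctness).** An algorithm with stopping time $\tau_\delta$ and recommendation $\hat\pi$ is *correct* if
$$\mathbb P_\theta\big(\tau_\delta<\infty,\ \hat\pi\notin\Pi(\theta)\big)\le\delta\qquad\text{for all }\theta\in\mathcal M,\ \delta\in(0,1).$$

Since $\Pi(\theta)\subseteq\mathcal F$, this controls both suboptimality and constraint violation.

**Goal.** We seek a correct algorithm that minimises $\mathbb E_\theta[\tau_\delta]$ as $\delta\to0$.

## 3 The Lower Bound under Unknown Constraints

### 3.1 The Characteristic Time

Let $\mathrm{Alt}(\pi)=\{\lambda\in\mathcal M:\pi\notin\Pi(\lambda)\}$. With $\inf\emptyset=\infty$, define

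$$\frac1{T^\star(\theta)}=G(\theta)=\sup_{\pi,\omega\in\Delta_K}\ \inf_{\lambda\in\mathrm{Alt}(\pi)}\ \sum_{a}\omega_a\mathrm{KL}(\theta_a,\lambda_a). \tag{3}$$

An incorrect policy $\pi$ contributes zero, since then $\theta\in\mathrm{Alt}(\pi)$.

> **Theorem 1 (Lower bound).** Under Assumption 1, every correct algorithm satisfies, at every $\theta\in\mathcal M$,
> $$\liminf_{\delta\to0}\frac{\mathbb E_\theta[\tau_\delta]}{\log(1/\delta)}\ge T^\star(\theta).$$

Under additional regularity assumptions, this is due to Das, Azize and Basu (2027), building on Degenne and Koolen (2019) and Poiani et al. (2026). The slack condition in [DB, Assumption 1] makes the constant finite.

**Lemma 1.** If $r>0$ and $A\pi_0<0$ for some $\pi_0\in\Delta_K$, then $T^\star(\theta)<\infty$.

Both results are proved in Appendix C.

### 3.2 Comparison with Known Constraints

Suppose rewards and costs are independent, and mean rewards range over a set $\mathcal D$. The known-constraint time $T_{\mathcal F,r}(\mu)$ is (3) for the class $\mathcal D\times\{A\}$, so only the rewards may change in an alternative.

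The formula printed in [DB] can also be read as fixing $\pi$ to be the optimal policy, with competing policies restricted to the $r$-optimal ones. The next result holds under these readings too.

> **Proposition 1 (Failure of (1)).** Let $K=2$, $d=1$, $r\in(0,1]$ and $s\ge2$, with independent unit-variance Gaussian rewards and costs. Take
> $$\mu=(s,-s),\qquad A=(-1,1)/\sqrt2,\qquad \mathcal D=[-2s,2s]^2.$$
> Then $T_{\mathcal F,r}(\mu)\le 2/(s+r)^2<1/2$, whereas at $\theta=(\mu,A)$:
>
> (a) if $\mathcal M$ contains both $(\mu,A)$ and $(\mu,-A)$, every correct algorithm has $\liminf_{\delta\to0}\mathbb E_\theta[\tau_\delta]/\log(1/\delta)\ge1$;
>
> (b) the stopping rule of [DB, Theorem 5], with any sampling rule, has $\liminf_{\delta\to0}\mathbb E_\theta[\tau_\delta]/\log(1/\delta)\ge 2/(s+3r/4)^2>T_{\mathcal F,r}(\mu)$.

The proof is in Appendix D. Both instances $(\mu,\pm A)$ have a unit constraint row, a unique optimal policy and a strictly feasible policy, as [DB] require. The rule in (b) is the one analysed in their proof of Theorem 7.

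**Remark 1.** That proof replaces the estimated feasible set by its limit $\mathcal F$ as $t\to\infty$. The confidence radius, however, is at least of order $\sqrt{\log(1/\delta)/t}$. It does not vanish at the relevant times $t\asymp\log(1/\delta)$.

## 4 Algorithm Design

GAC runs independent trials indexed by an integer $\ell$. Trial $\ell$ uses

$$\varepsilon=\ell^{-1/5},\qquad m=\lceil\ell^{4/5}\rceil,$$

and a discounted divergence, defined for $z,y\in\Theta$ by

$$k_\varepsilon(z,y)=\max\big\{0,\ \mathrm{KL}(z,y)-2\varepsilon\|\eta(z)-\eta(y)\|\big\}.$$

**Component 1: Sampling Strategy.** A small batch produces a guess $z=(z_1,\dots,z_K)$ of the instance. A *plan* for $z\in\Theta^K$ is a policy $\pi\in\Delta_K$ together with integers $n_a\ge m$ such that $\sum_an_a\le\ell/\varepsilon$ and

$$\sum_a n_a\,k_\varepsilon(z_a,\lambda_a)\ge\ell\qquad\text{for all }\lambda\in\mathrm{Alt}(\pi). \tag{4}$$

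Its *size* is $\sum_an_a$. The second batch follows a plan of least size.

**Component 2: Stopping Rule.** We stop if the second batch reproduces the guess to within $2\varepsilon$.

**Component 3: Recommendation Rule.** We recommend the policy of the plan, which was fixed before the second batch was drawn.

> **Algorithm 1: GAC (Guess And Check).** For $\ell=\ell_0,\ell_0+1,\dots$, where $\ell_0=\lceil\log(2/\delta)\rceil$:
>
> 1. **Guess.** Pull each arm $m$ times. Let $z_a$ be the mean of these samples of arm $a$, rounded to a fixed lattice with error at most $\varepsilon/2$.
> 2. **Plan.** If $z\notin\Theta^K$ or $z$ has no plan, go to the next trial. Otherwise take a plan $(\pi,n)$ of least size.
> 3. **Check.** Pull each arm $a$ another $n_a$ times, and let $\bar X_a$ be the mean of these new samples. If $\|\bar X_a-z_a\|\le2\varepsilon$ for all $a$, stop and recommend $\pi$.

Rounding serves only to make the choice of plan measurable. There are countably many pairs $(\ell,z)$, and we fix one choice for each.

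The analysis rests on two lemmas. The first bounds the probability of passing the check. The second says that the discount is negligible near the truth.

**Lemma 2.** Let $y,z\in\Theta$, and let $\bar X$ be the mean of $n$ independent samples from $P_y$. Then
$$\mathbb P_y\big(\|\bar X-z\|\le2\varepsilon\big)\le e^{-nk_\varepsilon(z,y)}.$$

**Lemma 3.** For each $x\in\Theta$ there is a constant $C>0$ with the following property. If $\|z-x\|\le\varepsilon\le1/C$, then $z\in\Theta$ and
$$k_\varepsilon(z,y)\ge(1-C\varepsilon)\,\mathrm{KL}(x,y)-C\varepsilon\qquad\text{for all }y\in\Theta.$$

> **Theorem 2 (Asymptotic optimality of GAC).** Under Assumption 1, GAC is correct. At every $\theta\in\mathcal M$ with $T^\star(\theta)<\infty$, it stops almost surely and
> $$\lim_{\delta\to0}\frac{\mathbb E_\theta[\tau_\delta]}{\log(1/\delta)}=T^\star(\theta).$$

The proofs are in Appendix B.

**Implications.** By Lemma 1, Theorem 2 applies to every instance with a strictly feasible policy. It also recovers every attainable case of (1).

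**Corollary 1.** (a) If some correct algorithm satisfies (1) at $\theta$, with a finite right-hand side, then so does GAC.

(b) If $\mathcal M=\mathcal D\times\{A\}$ and costs are independent of rewards, GAC satisfies (1) with equality.

*Proof.* In (a), Theorem 1 gives $T^\star(\theta)\le T_{\mathcal F,r}(\mu)$, and Theorem 2 applies. In (b), the two times coincide by definition, and Theorems 1 and 2 give the limit. ∎

## 5 Discussion & Future Work

Two choices keep the proof short. First, the recommendation is fixed before the data that test it are drawn, so correctness is a fixed-sample statement. Second, the algorithm takes a smallest plan, so the analysis only has to exhibit one small plan. The selected policies and allocations never have to converge.

Our result concerns sample complexity only. We do not claim that a smallest plan can be computed efficiently, or that GAC is competitive at moderate $\delta$. Finding an equally short analysis of an efficient algorithm is a natural next step.

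## Appendix A. Extended Related Work

**Unknown constraints.** The argument of [DB] adapts the game approach of Degenne et al. (2019). It combines duality, convergence of estimated polytopes, tracking, AdaGrad regret and a mixture-martingale threshold. The analysis of PRUNE (Das, Azize and Basu, 2027) occupies about twenty pages of appendices. These cover curvature, tracking, sticky answers, Frank–Wolfe convergence, concentration and stopping. Unlike us, both papers also aim at computational efficiency.

**General identification problems.** Poiani et al. (2026) attain the characteristic time with infinitely many answers and one-parameter feedback. They assume a uniform continuity property of the alternative sets, and track weights along a convergent sequence of answers. Degenne and Serré (2026) study optimal rates of testing and identification by means of e-variables. We use neither paper's results, and we claim no priority for the general principle that characteristic times are attainable.

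**Two-stage and batched designs.** Choosing a design from a negligible pilot sample goes back at least to Kiefer and Sacks (1963). Proposing an answer, verifying it and restarting is the framework of Karnin (2016). Jin et al. (2023) reach the optimal best-arm constant with few batches.

The algorithm closest to GAC is PET (Tuynman and Degenne, 2025). It also plans a capped second batch against a ball around a pilot estimate. PET treats unique answers and stops by a time-uniform likelihood-ratio test, and its stated bound loses a constant factor. Our change is to let condition (4) itself certify correctness, and to minimise jointly over the answer and the sample sizes.

**Borrowed techniques.** Lemma 2 is the usual Cramér–Chernoff change of measure. The use of a finite mixture of alternatives in Appendix C follows Degenne and Koolen (2019).

## Appendix B. Sample Complexity Upper Bound

### B.1 Proof of Lemma 2

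On the event $E=\{\|\bar X-z\|\le2\varepsilon\}$, identity (2) shows that the log-likelihood ratio of $P_z^{\otimes n}$ to $P_y^{\otimes n}$ is at least
$$c=n\big(\mathrm{KL}(z,y)-2\varepsilon\|\eta(z)-\eta(y)\|\big).$$
Hence $\mathbb P_y(E)\le e^{-c}\,\mathbb P_z(E)\le e^{-c}$. Also $\mathbb P_y(E)\le1$. ∎

### B.2 Proof of Lemma 3

Choose $h\in(0,1]$ so that $\|z-x\|\le h$ implies $z\in\Theta$, $\mathrm{KL}(z,x)\le1$ and $\|\eta(z)-\eta(x)\|\le1$. Put $u=\eta(x)-\eta(y)$. Integrating (2) against $P_z$ gives

$$\mathrm{KL}(z,y)=\mathrm{KL}(z,x)+\mathrm{KL}(x,y)+u^\top(z-x). \tag{5}$$

The left side is nonnegative. Taking $z=x-hu/\|u\|$ therefore gives $h\|u\|\le1+\mathrm{KL}(x,y)$, which also holds if $u=0$.

Now let $\|z-x\|\le\varepsilon\le h$. By (5) and $\|\eta(z)-\eta(y)\|\le\|u\|+1$,
$$k_\varepsilon(z,y)\ge\mathrm{KL}(x,y)-\varepsilon\|u\|-2\varepsilon(\|u\|+1)\ge\mathrm{KL}(x,y)-\frac{5\varepsilon}h\big(1+\mathrm{KL}(x,y)\big).$$
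Take $C=5/h$. ∎

### B.3 Proof of Theorem 2

**Step 1: Correctness.** Condition on the history up to the end of the guess in trial $\ell$. If the plan's policy $\pi$ is incorrect, then $\theta\in\mathrm{Alt}(\pi)$. By Lemma 2, independence across arms and (4), the check then passes with probability at most
$$\exp\Big(-\sum_an_ak_\varepsilon(z_a,\theta_a)\Big)\le e^{-\ell}.$$
The total error probability is at most $\sum_{\ell\ge\ell_0}e^{-\ell}\le2e^{-\ell_0}\le\delta$.

**Step 2: A good guess has a small plan.** Fix $0<g<g'<G(\theta)$. By (3), there are $\pi$ and $\omega$ with $\sum_a\omega_a\mathrm{KL}(\theta_a,\lambda_a)\ge g'$ for all $\lambda\in\mathrm{Alt}(\pi)$.

Call a guess *good* if $\|z_a-\theta_a\|\le\varepsilon$ for all $a$. Let $C$ be the largest of the constants of Lemma 3 at $\theta_1,\dots,\theta_K$. For all large $\ell$, every good guess lies in $\Theta^K$ and satisfies
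$$\sum_a\omega_ak_\varepsilon(z_a,\lambda_a)\ge(1-C\varepsilon)g'-C\varepsilon\ge g\qquad\text{for all }\lambda\in\mathrm{Alt}(\pi).$$
So $\pi$ and the integers $n_a=m+\lfloor\omega_a\ell/g\rfloor\ge\omega_a\ell/g$ satisfy (4). Their sum is at most $\ell/g+Km$, which is below $\ell/\varepsilon$ for large $\ell$. Thus a plan exists, and the plan chosen by GAC has size at most $\ell/g+Km$.

**Step 3: One trial.** Let $v=\sum_a\mathbb E_{X\sim P_{\theta_a}}\|X-\theta_a\|^2$, and note that $m\ge\varepsilon^{-4}$. By Chebyshev's inequality, the guess is bad with probability at most $4v/(m\varepsilon^2)\le4v\varepsilon^2$.

Given a good guess, the check passes if $\|\bar X_a-\theta_a\|\le\varepsilon$ for all $a$. Since every plan has $n_a\ge m$, this fails with probability at most $v\varepsilon^2$.

Hence, for large $\ell$, trial $\ell$ fails to stop with probability at most $5v\varepsilon^2$. This tends to zero, so GAC stops almost surely. The expected number of pulls in the trial is at most
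$$Km+\Big(\frac\ell g+Km\Big)+4v\varepsilon^2\cdot\frac\ell\varepsilon\ \le\ \Big(\frac1g+C'\varepsilon\Big)\ell,$$
where $C'=4K+4v$, because $m\le2\varepsilon\ell$.

**Step 4: Summing over trials.** Put $\varepsilon_0=\ell_0^{-1/5}$ and $q=5v\varepsilon_0^2$. For small $\delta$, we have $q<1$ and Step 3 applies to all $\ell\ge\ell_0$. The trials use independent samples, so
$$\mathbb E_\theta[\tau_\delta]\le\Big(\frac1g+C'\varepsilon_0\Big)\sum_{j\ge0}q^j(\ell_0+j)=\Big(\frac1g+C'\varepsilon_0\Big)\Big(\frac{\ell_0}{1-q}+\frac q{(1-q)^2}\Big).$$
As $\delta\to0$, we have $\varepsilon_0\to0$, $q\to0$ and $\ell_0/\log(1/\delta)\to1$. Letting $g\uparrow G(\theta)$ gives
$$\limsup_{\delta\to0}\frac{\mathbb E_\theta[\tau_\delta]}{\log(1/\delta)}\le T^\star(\theta).$$
Theorem 1 gives the reverse inequality. ∎

## Appendix C. The Characteristic Time: Proofs of Theorem 1 and Lemma 1

### C.1 Proof of Theorem 1

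There is nothing to prove if $G(\theta)=\infty$. Otherwise fix $G(\theta)<g<g'<g''$, and let $n=\lfloor\log(1/\delta)/g''\rfloor$.

**Step 1: Finitely many alternatives per policy.** Fix $\pi\in\Delta_K$. The set $\mathrm{Alt}(\pi)$ is nonempty, as $G(\theta)<\infty$.

The convex hull of the vectors $(\mathrm{KL}(\theta_a,\lambda_a))_a$, for $\lambda\in\mathrm{Alt}(\pi)$, meets $(-\infty,g)^K$. Otherwise a separating hyperplane would give $\omega\in\Delta_K$ with $\sum_a\omega_a\mathrm{KL}(\theta_a,\lambda_a)\ge g$ on $\mathrm{Alt}(\pi)$, contradicting (3). So there are $\lambda^1,\dots,\lambda^J\in\mathrm{Alt}(\pi)$ and $\alpha\in\Delta_J$ with

$$\sum_j\alpha_j\mathrm{KL}(\theta_a,\lambda_a^j)<g\qquad\text{for all }a. \tag{6}$$

Each $\Pi(\lambda^j)$ is closed. Hence $U_\pi=\Delta_K\setminus\bigcup_j\Pi(\lambda^j)$ is an open neighbourhood of $\pi$ in $\Delta_K$.

**Step 2: Change of measure.** Let $E=\{\tau_\delta\le n,\ \hat\pi\in U_\pi\}$. Correctness gives $\mathbb P_{\lambda^j}(E)\le\delta$ for every $j$.

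Continue the algorithm after it stops by pulling arm 1. Let $L_j$ be the log-likelihood ratio of $\theta$ to $\lambda^j$ over the first $n$ rounds. Then $\mathbb P_\theta(E,\ L_j\le ng')\le e^{ng'}\delta$.

The variable $\sum_j\alpha_jL_j$ is a sum of $n$ increments. Their conditional means are below $g$ by (6), and their conditional variances are at most a constant $V$ by (2). Chebyshev's inequality for the centred sum gives
$$\mathbb P_\theta(E)\le Je^{ng'}\delta+\mathbb P_\theta\Big(\sum_j\alpha_jL_j>ng'\Big)\le J\delta^{1-g'/g''}+\frac V{n(g'-g)^2}\longrightarrow0.$$

**Step 3: Compactness.** Finitely many sets $U_\pi$ cover $\Delta_K$, and they do not depend on $\delta$. So $\mathbb P_\theta(\tau_\delta\le n)\to0$, and $\mathbb E_\theta[\tau_\delta]\ge(1-o(1))n$. Let $g''\downarrow G(\theta)$. ∎

### C.2 Proof of Lemma 1

Mix an optimal policy with a small amount of $\pi_0$. This gives a policy $\pi$ with $A\pi<0$ whose reward gap is strictly less than $r$.

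Suppose a sequence $\lambda^i\in\mathrm{Alt}(\pi)$ converges to $\theta$. For large $i$, the policy $\pi$ is feasible under $\lambda^i$. So some policy $\pi^i$ feasible under $\lambda^i$ beats it by more than $r$. A limit point of $(\pi^i)$ is feasible under $\theta$ and beats $\pi$ by at least $r$, a contradiction. Hence $\mathrm{Alt}(\pi)$ avoids a neighbourhood of $\theta$.

As a function of the natural parameters of $\lambda$, the sum $\sum_a\mathrm{KL}(\theta_a,\lambda_a)$ is convex and continuous, and it vanishes only at $\theta$. Its minimum on a small sphere around that point is positive, and by convexity it is at least this minimum outside the sphere. Taking $\omega$ uniform in (3) gives $G(\theta)>0$. ∎

## Appendix D. The Counterexample: Proof of Proposition 1

Write $\pi=(p,1-p)$ and $L=\log(1/\delta)$. Then $\mathcal F=\{p\ge1/2\}$, and the optimal policy is $(1,0)$.

**Step 1: The known-constraint time.** A reward vector $\nu$ makes $(1,0)$ more than $r$-suboptimal in $\mathcal F$ exactly when $\nu_2-\nu_1>2r$. For such $\nu$ and $\omega=(1/2,1/2)$,
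$$\sum_a\omega_a\frac{(\mu_a-\nu_a)^2}2\ge\frac{(2s+\nu_2-\nu_1)^2}8\ge\frac{(s+r)^2}2.$$
Hence $T_{\mathcal F,r}(\mu)\le2/(s+r)^2$. Restricting the competing policies only shrinks the set of alternatives, so the bound holds under each reading in Section 3.2.

**Step 2: Part (a).** Correct policies have $p\ge1-r/(2s)\ge3/4$ under $(\mu,A)$, and $p\le1/2$ under $(\mu,-A)$. So every $\mathrm{Alt}(\pi)$ contains one of these two instances. On each arm, their divergence is $(\sqrt2)^2/2=1$. Thus $G(\theta)\le1$, and Theorem 1 applies.

**Step 3: The stopping rule of [DB].** Let $N_a$ be the number of pulls of arm $a$ by time $t$, and put $\|x\|_t^2=\sum_a(N_a+1)x_a^2$. The estimates $\hat\mu_a$ and $\hat A_a$ are the observed sums divided by $N_a+1$. The rule uses the sets
$$\hat{\mathcal F}_t=\big\{\pi\in\Delta_2:A'\pi\le0\text{ for some }A'\text{ with }\|A'-\hat A\|_t\le f(t,\delta)\big\},$$
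$$\Lambda_t(\pi)=\Big\{\nu\in\mathcal D:\max_{\pi'\in\hat{\mathcal F}_t}\nu^\top\pi'-r>\nu^\top\pi\Big\}.$$
It stops only if some policy $\pi$ satisfies

$$\inf_{\nu\in\Lambda_t(\pi)}\ \frac12\sum_aN_a(\hat\mu_a-\nu_a)^2>\beta(t,\delta). \tag{7}$$

We need only that $f(t,\delta)\ge\sqrt{L/2}$ and $\beta(t,\delta)\ge L$. Both follow from the definitions in [DB], whose function $\mathcal T$ satisfies $\mathcal T(x)\ge x$.

**Step 4: Part (b).** Fix $0<c<2/(s+3r/4)^2$, so that $c<1/2$.

Consider an estimate formed from the first $n$ samples of an arm. Its error, multiplied by $\sqrt{n+1}$, is Gaussian with variance at most 1 and mean at most $s$ in absolute value. A union bound over $n\le L$ shows that, with probability tending to one,
$$\|\hat\mu-\mu\|_t\le L^{1/4}\quad\text{and}\quad\|\hat A-A\|_t\le L^{1/4}\qquad\text{for all }t\le cL.$$
Work on this event, with $L$ large and $t\le cL$.

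The row $A'=(-1,0)$ satisfies
$$\|A'-\hat A\|_t\le\sqrt{(t+2)/2}+L^{1/4}\le\sqrt{L/2}.$$
Since $A'\pi\le0$ for every policy, $\hat{\mathcal F}_t=\Delta_2$. There are now two cases.

- If $p\le2/3$, then $\mu\in\Lambda_t(\pi)$, because $2s(1-p)>r$.
- If $p>2/3$, then $(-3r/4,\,3r/4)\in\Lambda_t(\pi)$, because $3rp/2>r$.

In both cases, $\Lambda_t(\pi)$ contains a vector within $s+3r/4$ of $\mu$ in each coordinate. So, for every $\pi$, the left side of (7) is at most
$$\tfrac12\Big((s+3r/4)\sqrt{cL}+L^{1/4}\Big)^2<L.$$
Hence $\mathbb P_\theta(\tau_\delta>cL)\to1$. Letting $c\uparrow2/(s+3r/4)^2$ completes the proof. ∎
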